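# Per-Link Convergence Guarantees for LP-relaxation based Distributed Scheduling

Claude

*Autonomous unpublished manuscript*

Abstract—**A distributed scheduler can fix the ON/OFF states of some wireless links by solving an LP relaxation of the Maximum Weighted Independent Set (MWIS) problem. Singh, Nedić and Srikant solve a quadratically penalized relaxation with Euclidean error $O(1/t)$, where the constant can grow polynomially with the network, and they identify link states after a finite but unspecified time. In this paper, we present a synchronous algorithm with guarantees for each individual link. Each link broadcasts one real number per round and knows a bound on the size of the problem and the spread of its weights. For the edge relaxation of any conflict graph, with largest weight $W$ and penalty parameter $\epsilon$, every link has error $\tilde O(W/(\epsilon t))$ after $t$ rounds. For both edge and clique relaxations, $\tilde O(1/\delta)$ rounds identify every link whose LP state is unaffected by relative weight changes of size $\delta$, even if the rest of the LP is degenerate. Here $\tilde O$ hides only logarithmic factors in the problem size, the spread and the accuracy. Up to these factors, both rates are optimal for horizons between $\ln n$ and $\sqrt n$ rounds on $n$ links, even with unlimited messages.**

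## I. Introduction

Links of a wireless network that interfere with each other cannot be active together. Activating a maximum weighted independent set (MWIS) of the conflict graph, with queue based weights, is throughput optimal [2], but finding such a set is NP-hard. The LP relaxation is a useful substitute, because the integral components of its solution can be extended to a MWIS [3]. Message passing algorithms for this relaxation were developed in [4], [5].

The authors in [1] added a quadratic penalty with parameter $\epsilon$ and applied the accelerated dual method of [6]. Their main result [1, Theorem 4.1] states that, after $t$ iterations of their Algorithm OGP, the dual error is at most $2\|\theta^0-\theta^\epsilon\|_H^2/(t+1)^2$ and

$$\|y(\theta(t))-y^\epsilon\|_2\le \frac{2\|\theta^0-\theta^\epsilon\|_H}{\sqrt\epsilon\,(t+1)}. \tag{1}$$

Here $y^\epsilon$ and $\theta^\epsilon$ are primal and dual solutions, $\theta^0$ is the initial point, and $\|\theta\|_H^2=\epsilon^{-1}\sum_{(i,j)}(d_i+d_j)\theta_{ij}^2$, with $d_i$ the degree of $i$. They also showed that rounding identifies the integral components after some finite time [1, Theorem 4.2].

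Rounding needs accuracy at each individual link. The numerator in (1), however, sums over the whole network and is typically of order $\sqrt n$ or more for $n$ links. Thus (1) may say nothing about a given link for polynomially many iterations. Section V shows that OGP can really need that long.

Later work has improved LP algorithms in several ways. Restarted primal-dual methods converge linearly [7], and primal-dual iterates identify active variables in finite time [8], but the bounds depend on condition measures of the entire LP. Packing LPs can be approximated within a factor $1-\alpha$ in $\tilde O(1/\alpha^2)$ parallel iterations [9], recently improved to $\tilde O(1/\alpha)$ (see [10] and the concurrent work discussed there). These bounds concern the objective value. The edge relaxation also reduces to a flow problem, and exact flows with polynomially bounded integer data take $n^{1/2+o(1)}(\sqrt n+\text{diameter})$ rounds [11]. The closest per-node guarantee that we know is for a related quadratic program, the local density problem. The authors in [12] approximate every local density within a factor $1+\alpha$ in $O(\alpha^{-2}\log^2 n)$ rounds with unlimited messages, and with a higher power of $1/\alpha$ when messages are short.

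Our approach uses the notions of stability [13] and of *certified* algorithms [14], [15], whose output is optimal for slightly perturbed weights. Fair cuts [16] give a guarantee of this kind for minimum cuts in undirected graphs. We show that, for the LP relaxations of MWIS, such a guarantee can be reached to very high precision by local message passing.

### A. Our Contribution

We work with synchronous rounds and real valued messages, and obtain the following results.

1) For any edge or clique relaxation, we compute a feasible point whose duality gap is at most $\eta$ times the smallest weight, for weights that are each changed by a fraction at most $\delta$. The number of rounds is $\tilde O(1/\delta)$ and is polylogarithmic in $1/\eta$. The constraints are not perturbed (Theorem 4.1).
2) We replace the right side of (1) by $\tilde O(\|w\|_2/(\epsilon t))$, where $w$ is the weight vector, removing the polynomial dependence on the degrees. For the edge relaxation the bound holds in every $\ell_p$ norm. In particular, every link has error $\tilde O(\|w\|_\infty/(\epsilon t))$ (Theorem 4.2).
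3) We replace the unspecified identification time of [1] by $\tilde O(1/\delta)$, where $\delta$ is the stability margin of the link in question (Theorem 4.3). On bipartite graphs, with a known bipartition and a shared random number, we obtain with high probability an exact MWIS for perturbed weights (Theorem 4.4).
4) We show that the per-link rates in 2) and 3) are optimal up to logarithmic factors for $\ln n\le t\le\sqrt n$ (Theorem 4.5).

## II. Wireless Scheduling Problem

### A. Network Model

The links are the $n$ nodes of a conflict graph $(\mathcal V,\mathcal E)$, and we call them nodes from now on. Node $i$ has a weight $w_i>0$, which is held fixed during the computation. We write $W=\max_i w_i$ and $w_{\min}=\min_i w_i$.

In one *round*, every node sends a message to its neighbors. As in [1], nodes exchange real numbers and compute with them exactly.

### B. Problem Formulation

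Each node must estimate its own component of the solution of a relaxation of the MWIS problem. We measure the number of rounds needed for an error bound that holds node by node.

We call $v$ a *$\delta$-perturbation* of $w$ if $|v_i-w_i|\le\delta w_i$ for all $i\in\mathcal V$.

## III. LP-based Algorithms

### A. LP Relaxations of the MWIS Problem

Let $\mathcal C$ be a family of $m$ cliques such that every node and every edge lies in some member. Node $i$ knows the $c_i$ members that contain it. Writing $y(C)=\sum_{i\in C}y_i$, we define

$$\mathcal P=\{y\in\mathbb R_+^{\mathcal V}: y(C)\le1\text{ for all }C\in\mathcal C\}\subseteq[0,1]^{\mathcal V}.$$

In the *edge relaxation*, $\mathcal C$ consists of the edges and the isolated nodes. In the *clique relaxation*, it consists of all maximal cliques. For a penalty parameter $\epsilon\ge0$ and weights $v$, we consider

$$\text{maximize}\quad U_v(y)=\langle v,y\rangle-\frac\epsilon2\|y\|_2^2\quad\text{subject to}\quad y\in\mathcal P. \tag{2}$$

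For $\epsilon=0$ this is the LP itself. For $\epsilon>0$ its unique solution $y^\epsilon(v)$ is the Euclidean projection of $v/\epsilon$ on $\mathcal P$, and we write $y^\epsilon=y^\epsilon(w)$. The *spread* of the problem is $\omega=\max\{W,\epsilon\}/w_{\min}$.

For $\theta\in\mathbb R_+^{\mathcal C}$, the Lagrangian, the dual function and the duality gap are

$$L_v(z,\theta)=U_v(z)+\sum_{C\in\mathcal C}\theta_C(1-z(C)),\qquad D_v(\theta)=\max_{z\in[0,1]^{\mathcal V}}L_v(z,\theta),$$

$$\Gamma(v,y,\theta)=D_v(\theta)-U_v(y).$$

By weak duality, $0\le\max_{\mathcal P}U_v-U_v(y)\le\Gamma(v,y,\theta)$ for $y\in\mathcal P$.

*Remark 3.1:* We use three classical facts (see [3] and [17, Chapters 64 and 65]).

1) The vertices of the edge relaxation lie in $\{0,\frac12,1\}^{\mathcal V}$.
2) Given an optimal vertex of the edge relaxation, some MWIS agrees with it on all its integral components.
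3) For a perfect graph, the vertices of the clique relaxation are independent sets.

### B. The Proposed Solution

The algorithm has two tolerances $\delta,\eta\in(0,1)$. The nodes share $\epsilon$, $\delta$ and an integer

$$\Lambda\ge\max\{40,\ 4\ln(nm\omega/\eta)\}.$$

In round counts we take $\Lambda$ within a constant factor of this bound, so a polynomial upper bound on $nm\omega$ is all the global knowledge required. We set

$$M=64\Lambda,\quad N=M\Lambda,\quad \kappa=12N,\quad \lambda=\frac1{12\Lambda+1},\quad \zeta=e^{-\Lambda/2},$$

$$K=\Lambda/\lambda,\quad T=\lceil K\kappa/\delta\rceil,\quad S=T+N,\quad a_C=\min_{i\in C}\frac{w_i}{c_i}.$$

The computation has $K$ phases of $T$ iterations each. Within a phase, node $i$ holds an iterate $x_i(t)$ and a *radius* $\rho_i(t)$, and clique $C$ has a *price* $\pi_C(t)$. We abbreviate

$$g_C(t)=\sum_{j\in C}x_j(t)-1,\qquad u_i(t)=\frac{x_i(t)-x_i(t-1)}{\rho_i(t-1)},$$

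and write $[\cdot]_0^1$ for projection on $[0,1]$. Node $i$ performs the steps involving $C$ for every $C\ni i$.

---

**Algorithm PD$(v,y,\theta)$** (one phase, at node $i$)

**initialize** $x_i(0)=y_i$, $\rho_i(0)=\zeta^2$, $\xi_C(0)=0$

**for** $t=1,\dots,T$ **do**

$$\begin{aligned}
h_C(t)&=M\textstyle\sum_{j\in C}\rho_j(t-1),\\
\pi_C(t)&=a_C\exp\left(\frac{\xi_C(t-1)+g_C(t-1)}{h_C(t)}\right),\qquad \ell_i(t)=\textstyle\sum_{C\ni i}\pi_C(t),\\
x_i(t)&=\left[\frac{\kappa w_ix_i(t-1)+\rho_i(t-1)(v_i-\ell_i(t))}{\kappa w_i+\epsilon\rho_i(t-1)}\right]_0^1,\\
\rho_i(t)&=\max\{\rho_i(t-1),\,|x_i(t)-y_i|\},\qquad \xi_C(t)=\xi_C(t-1)+g_C(t)
\end{aligned}$$

**end for**

$$\bar x_i=\frac{Ny_i+\sum_{t=1}^Tx_i(t)}S,\qquad \bar\theta_C=\frac{N\theta_C+\sum_{t=1}^T\pi_C(t)}S,\qquad r_i=\kappa w_i\sum_{t=1}^Tu_i(t)$$

**return**

$$v_i^+=v_i-\frac{\lambda r_i}S,\qquad y_i^+=(1-\zeta)\Big(\bar x_i-\frac NS(\rho_i(T)-\zeta^2)\Big),\qquad \theta_C^+=(1-\lambda)\theta_C+\lambda\bar\theta_C$$

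---

**Algorithm RPD$(\delta,\eta)$**

**initialize** $v=w$, $y=0$, $\theta=0$

**repeat** $K$ times: $(v,y,\theta)\leftarrow\text{PD}(v,y,\theta)$

---

The step size of a node is proportional to its radius, so a node that has hardly moved takes very small steps. At the end of a phase, each node absorbs a fraction of its average residual $r_i/S$ into its own weight. We will see that this makes the gap contract at a rate that involves no condition measure of the LP.

*Remark 3.2:* Node $i$ broadcasts $w_i/c_i$ once, and after that only the numbers $x_i(t)$. Its neighbors compute $\rho_i(t)$ from these. Since the members of a clique are adjacent, they all hold identical copies of its variables. The algorithm thus takes $K(T+1)+1=O(\Lambda^6/\delta)$ rounds.

### C. Comparison to Existing Solutions

Several ingredients come from earlier work. A phase is a diagonally preconditioned primal-dual method [18] with an optimistic exponential price update [19]. Weighting the regularizer of one side by quantities belonging to the other side is an idea of Sherman [20]. Step sizes proportional to the largest distance travelled appear in [21]. Restarts and iterative refinement for LPs are studied in [7], [22]. Our contribution is the contraction obtained by correcting the weights (Lemma A.5), together with the per-node results that follow from it.

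These results do not follow from a bound on the objective value. A $(1-\alpha)$-approximation constrains node $i$ only when $\alpha$ times the optimum is below the margin $\delta w_i$ of that node. With comparable weights and bounded degrees this requires $\alpha=O(\delta/n)$, and the bound of [10] then becomes $\tilde O(n/\delta)$. Our bound is $\tilde O(1/\delta)$.

## IV. Analysis of the Proposed Algorithm

### A. Convergence of Algorithm RPD

All our guarantees for the algorithm rest on the following result.

**Theorem 4.1:** For any family $\mathcal C$ as above, any $\epsilon\ge0$ and any $\delta,\eta\in(0,1)$, Algorithm RPD$(\delta,\eta)$ takes $O(\delta^{-1}\log^6(2nm\omega/\eta))$ rounds. It returns a $\delta$-perturbation $v$ of $w$, a point $y\in\mathcal P$ and a vector $\theta\ge0$ with

$$\Gamma(v,y,\theta)\le\eta\,w_{\min}.$$

*Proof:* See the Appendix. ■

To return to the original weights, we need a sensitivity bound. It is the analogue of a standard property of isotonic regression [23].

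**Lemma 4.1:** For the edge relaxation, $\epsilon>0$ and $1\le p\le\infty$,

$$\|y^\epsilon(v)-y^\epsilon(w)\|_p\le\|v-w\|_p/\epsilon.$$

*Proof:* The optimality conditions for $y=y^\epsilon(v)$ give edge multipliers $\theta\ge0$, with loads $\ell_i=\sum_j\theta_{ij}$, such that

$$y_i=\left[(v_i-\ell_i)/\epsilon\right]_0^1,\qquad \theta_{ij}>0\ \Rightarrow\ y_i+y_j=1. \tag{3}$$

Define $y',\theta',\ell'$ in the same way for $w$. Let $e=y-y'$, let $1<p<\infty$, and put $\phi(a)=\operatorname{sign}(a)|a|^{p-1}$. Projection on $[0,1]$ is monotone and 1-Lipschitz, so

$$\epsilon\|e\|_p^p\le\sum_i\phi(e_i)(v_i-w_i)-\sum_{(i,j)\in\mathcal E}(\theta_{ij}-\theta'_{ij})\big(\phi(e_i)+\phi(e_j)\big).$$

If $\theta_{ij}>\theta'_{ij}$, then $y_i+y_j=1$ and so $e_i+e_j\ge0$. As $\phi$ is odd and increasing, $\phi(e_i)+\phi(e_j)\ge0$. The case $\theta_{ij}<\theta'_{ij}$ is symmetric, so every term of the last sum is nonnegative. Hölder's inequality now gives $\epsilon\|e\|_p^p\le\|e\|_p^{p-1}\|v-w\|_p$. The cases $p=1$ and $p=\infty$ follow by taking limits. ■

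We can now state our improvement of [1, Theorem 4.1].

**Theorem 4.2:** Let $\epsilon>0$ and $\delta\in(0,1)$. Algorithm RPD$(\delta,\delta^2/(2\omega))$ takes $O(\delta^{-1}\log^6(2nm\omega/\delta))$ rounds, and its output $y\in\mathcal P$, $\theta\ge0$ satisfies

1) $D_w(\theta)-U_w(y)\le2\delta^2\|w\|_2^2/\epsilon$,
2) $\|y-y^\epsilon\|_2\le2\delta\|w\|_2/\epsilon$,
3) for the edge relaxation, $\|y-y^\epsilon\|_p\le2\delta\|w\|_p/\epsilon$ for all $1\le p\le\infty$.

*Proof:* Write $\Gamma=\Gamma(v,y,\theta)$. Since $\omega\ge\epsilon/w_{\min}$, Theorem 4.1 gives $2\Gamma\le\delta^2w_{\min}^2/\epsilon$.

For Part 1, let $f(z)=L_v(z,\theta)-U_v(y)$. Then $f\le\Gamma$ on $[0,1]^{\mathcal V}$, $f(y)\ge0$, and

$$f\Big(\frac{z+y}2\Big)=\frac{f(z)+f(y)}2+\frac\epsilon8\|z-y\|_2^2.$$

Hence $f(z)\le2\Gamma-\frac\epsilon4\|z-y\|_2^2$, and

$$L_w(z,\theta)-U_w(y)=f(z)+\langle w-v,z-y\rangle\le2\Gamma+\|w-v\|_2^2/\epsilon.$$

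Maximizing over $z$ proves Part 1.

By strong concavity, $\|y-y^\epsilon(v)\|_2^2\le2\Gamma/\epsilon\le(\delta w_{\min}/\epsilon)^2$. Thus $|y_i-y_i^\epsilon(v)|\le\delta w_i/\epsilon$ for every $i$. Part 2 follows because Euclidean projection is nonexpansive, and Part 3 follows from Lemma 4.1. ■

*Remark 4.1:* With a budget of $t$ rounds we can take $\delta=O(\log^6(2nm\omega t)/t)$, or output $y=0$ if this is not below 1. For the edge relaxation of any graph, this gives

$$\max_{i\in\mathcal V}|y_i-y_i^\epsilon|=O\left(\frac{W\log^6(2n\omega t)}{\epsilon\,t}\right). \tag{4}$$

These are worst case bounds in terms of $w$. For an initial point close to $\theta^\epsilon$, the bound (1) can be smaller.

### B. Identification of the Link States

We now set $\epsilon=0$, so that no sequence of penalty parameters is needed. We call node $i$ *$\delta$-stable with value $y_i^*$* if, for every $\delta$-perturbation of $w$, every optimal solution of the LP has $i$-th component $y_i^*$. This is a one-node version of the stability notion of [13]; see [24] for a related local notion. It assumes nothing about the stability of other nodes. Since $\mathcal P$ has finitely many vertices, any node on which all LP optima agree is $\delta$-stable for some $\delta>0$.

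**Theorem 4.3:** Let $\epsilon=0$, $\delta\in(0,1)$ and $0<\tau\le1/(5n\omega)$. Run Algorithm RPD$(\delta/2,\delta\tau/2)$, which takes $O(\delta^{-1}\log^6(m/(\delta\tau)))$ rounds, and set

$$\mathcal V_{\rm on}=\{i:y_i\ge1-\tau\},\qquad\mathcal V_{\rm off}=\{i:y_i\le\tau\}.$$

1) Every $\delta$-stable node satisfies $|y_i-y_i^*|\le\tau$. In particular, it lies in $\mathcal V_{\rm on}$ if $y_i^*=1$ and in $\mathcal V_{\rm off}$ if $y_i^*=0$.
2) All neighbors of $\mathcal V_{\rm on}$ lie in $\mathcal V_{\rm off}$.
3) For the edge relaxation of any graph, and for the clique relaxation of a perfect graph, some $\delta$-perturbation of $w$ has a MWIS that contains $\mathcal V_{\rm on}$ and avoids $\mathcal V_{\rm off}$.

*Proof:* By Theorem 4.1,

$$\langle v,z-y\rangle\le\tfrac\delta2\tau w_{\min}\quad\text{for all }z\in\mathcal P. \tag{5}$$

For Part 1, obtain $v'$ from $v$ by adding $\frac\delta2w_i\operatorname{sign}(y_i-y_i^*)$ to component $i$. Then $v'$ is a $\delta$-perturbation of $w$, so an optimum $z$ for $v'$ has $z_i=y_i^*$. By (5),

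$$0\le\langle v',z-y\rangle\le\tfrac\delta2\big(\tau w_{\min}-w_i|y_i-y_i^*|\big),$$

which proves Part 1. Part 2 holds because $y\in\mathcal P$.

For Part 3, obtain $v'$ from $v$ by adding $\frac\delta2w_i$ on $\mathcal V_{\rm on}$ and subtracting it on $\mathcal V_{\rm off}$. Let $z$ be an optimal vertex for $v'$. From $\langle v',z-y\rangle\ge0$ and (5),

$$\sum_{i\in\mathcal V_{\rm on}}w_i(1-z_i)+\sum_{i\in\mathcal V_{\rm off}}w_iz_i\le\tau w_{\min}+\tau\|w\|_1\le\tfrac25w_{\min}.$$

In both cases $z\in\{0,\frac12,1\}^{\mathcal V}$, so every term on the left vanishes. The claim follows from Remark 3.1. ■

*Remark 4.2:* By Part 2, the undecided nodes can run CSMA among themselves without conflicting with $\mathcal V_{\rm on}$, as in the hybrid scheduler of [1]. Part 3 covers all decisions, including those of nodes that are not stable.

### C. Bipartite Graphs

Suppose that the graph has a known bipartition $\mathcal V_1\cup\mathcal V_2$, and that the nodes share a number $\gamma$ drawn uniformly from $[0,1]$. We apply the rounding rule of [1, Theorem 4.3] to the vector $y$ of our Theorem 4.3. That is, $y_i^\gamma=1$ if $i\in\mathcal V_1$ and $y_i>\gamma$, or if $i\in\mathcal V_2$ and $y_i>1-\gamma$. Otherwise $y^\gamma_i=0$.

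**Theorem 4.4:** With probability at least $1-\tau$, $y^\gamma$ is the unique MWIS for some $\delta$-perturbation of $w$.

*Proof:* Feasibility of $y$ makes $y^\gamma$ an independent set, and $\mathbb E[y^\gamma]=y$. By (5) and Markov's inequality, with probability at least $1-\tau$,

$$\max_{z\in\mathcal P}\langle v,z\rangle-\langle v,y^\gamma\rangle<\tfrac\delta2w_{\min}.$$

In this event, put $v_i'=v_i+\frac\delta2w_i(2y_i^\gamma-1)$. Any independent set $z\ne y^\gamma$ then satisfies

$$\langle v',y^\gamma-z\rangle=\langle v,y^\gamma-z\rangle+\tfrac\delta2\sum_iw_i|y_i^\gamma-z_i|>0.\qquad■$$

### D. Optimality of the Rates

We now allow distinct node identifiers, unlimited messages and unlimited local computation. The arguments use the standard techniques of indistinguishable neighborhoods and ball growing. A related logarithmic lower bound for bipartite vertex cover appears in [25].

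**Theorem 4.5:** Consider the edge relaxation. In Parts 1 and 2, let $n\ge150$ and $\ln n\le t\le\sqrt n$, and fix any $t$-round algorithm.

1) Let $0<\epsilon\le W_0$. On some instance with weights at most $W_0$, the estimate of some component of $y^\epsilon$ is wrong by at least $\min\{\frac12,\frac{W_0\ln n}{72\epsilon t}\}$.
2) Let $\epsilon=0$ and $\delta=\frac{\ln n}{40t}$. On some instance, the estimate of some $\delta$-stable node is wrong by at least $\frac12$.
3) Conversely, for every graph, $\epsilon>0$ and $t\ge1$, unlimited messages allow error at most $\frac{W\log_2n}{\epsilon t}$ at every node in $t$ rounds.

The instances in Parts 1 and 2 are bipartite, with $n$ nodes, degrees at most 5 and $\omega=O(t)$. For randomized algorithms, the stated errors occur with probability at least $\frac12$.

*Proof of Parts 1 and 2:* Let $B=\lceil2(t+1)/\ln n\rceil\le4t/\ln n$. We build layers $0,\dots,t+1$ of sizes $n_0=1$ and $n_k=\lceil Z_{k-1}/B\rceil$, where $Z_k=n_0+\dots+n_k$ and $Z_{-1}=0$. Since $Z_k+B\le(1+1/B)(Z_{k-1}+B)$,

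$$Z_{t+1}\le(B+1)e^{(t+1)/B}\le(B+1)\sqrt n\le n.$$

We pad the graph with isolated nodes, which get the same weight as the node in layer 0 and play no further role.

Identify the nodes of layer $k$ with the $n_k$ equal subintervals of $[0,1]$. Join nodes of consecutive layers whose intervals overlap in positive length. As $n_k\le n_{k+1}\le2n_k$, all degrees are at most 5.

Fix $\sigma\in\{-1,1\}$, and put $\sigma_i=\sigma(-1)^k$ for $i$ in layer $k$. Give each edge between layers $k$ and $k+1$ a multiplier $\theta_{ij}$ equal to $(3-\sigma(-1)^k)Z_k$ times the length of the overlap. Let $\ell_i=\sum_j\theta_{ij}$ and $b_i=\ell_i+\sigma_i$. For $i$ in layer $k\le t$,

$$b_i=\frac{(3+\sigma_i)Z_{k-1}+(3-\sigma_i)Z_k}{n_k}+\sigma_i=\frac{3(Z_{k-1}+Z_k)}{n_k},$$

which does not depend on $\sigma$. In the last layer, $b_i=(3+\sigma_i)Z_t/n_{t+1}+\sigma_i$. In all layers $1\le b_i\le9B$. If each weight is a fixed function of $b_i$, then the node $o$ in layer 0 learns nothing about $\sigma$ in $t$ rounds.

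For Part 1, take $\alpha=\min\{\frac12,\frac{W_0}{18\epsilon B}\}$ and $w_i=\frac\epsilon2+\epsilon\alpha b_i\le W_0$. The feasible point $y_i=\frac12+\alpha\sigma_i$ and the multipliers $\epsilon\alpha\theta$ satisfy (3). Thus $y_o^\epsilon=\frac12+\alpha\sigma$, and node $o$ errs by at least $\alpha$ for one value of $\sigma$.

For Part 2, take $w=b$. Since $\delta b_i<1$, the number $v_i-\ell_i$ has sign $\sigma_i$ for every $\delta$-perturbation $v$. Therefore

$$\langle v,z\rangle=\sum_i(v_i-\ell_i)z_i+\sum_{(i,j)\in\mathcal E}\theta_{ij}(z_i+z_j)$$

is maximized over $\mathcal P$ only by the indicator of $\{i:\sigma_i=1\}$. So $o$ is $\delta$-stable with value $(1+\sigma)/2$, and it errs by at least $\frac12$ for one value of $\sigma$.

For a randomized algorithm, the output of $o$ has the same distribution for both values of $\sigma$. This gives the probability bound in both parts.

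*Proof of Part 3:* A node $o$ collects all nodes within distance $t$, and all edges with an end within distance $t-1$. It solves (2) on this subgraph, obtaining $y'$ with multipliers $\theta'$, and outputs $y_o'$. Let $\theta$ be multipliers for $y^\epsilon$. Let $e=y^\epsilon-y'$ on the subgraph, and suppose $\alpha=|e_o|>0$.

Let $A_k$ be the set of nodes within distance $k$ of $o$ that have $|e_i|\ge\alpha$. For $k<t$, put $\sigma_i=\operatorname{sign}(e_i)$ on $A_k$ and $\sigma_i=0$ elsewhere. By (3),

$$\epsilon\alpha|A_k|\le\sum_{(i,j)}(\theta'_{ij}-\theta_{ij})(\sigma_i+\sigma_j).$$

Consider a positive term with $\theta'_{ij}>\theta_{ij}$, say with $\sigma_i=1$ and $\sigma_j\ge0$. Then $y_i'+y_j'=1$, so $e_j\le-e_i\le-\alpha$. Hence $j\in A_{k+1}\setminus A_k$, and the term is at most $\theta'_{ij}$. Moreover $y_j'>0$, so by (3) the terms charged to $j$ sum to at most $w_j$. Positive terms with $\theta'_{ij}<\theta_{ij}$ are charged in the same way to nodes with $e_j\ge\alpha$.

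It follows that $\epsilon\alpha|A_k|\le W(|A_{k+1}|-|A_k|)$, and so $n\ge(1+\epsilon\alpha/W)^t$. By (3), $\epsilon\alpha\le W$. Therefore $n\ge2^{t\epsilon\alpha/W}$. ■

In the stated range of $t$, the best possible per-node error is thus of order $\min\{1,W\log n/(\epsilon t)\}$. Algorithm RPD attains it up to logarithmic factors with one number per message.

## V. An Example

We show that (4) cannot be obtained by a sharper analysis of Algorithm OGP. Consider a star with $n$ nodes and $\epsilon=1$. The center $o$ has weight 2, one leaf has weight 4, and the other leaves have weight $1/n$. A multiplier of 2 on the edge to the heavy leaf, and 0 elsewhere, verifies (3) and shows that $y_o^\epsilon=0$.

Start OGP from zero. On the edge to leaf $j$, it forms $\hat\theta_j=\theta_j(t-1)+\mu_t(\theta_j(t-1)-\theta_j(t-2))$ with $\mu_t\in[0,1]$. It then takes a projected gradient step of size $1/n$, so

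$$\theta_j(t)\le\Big[\hat\theta_j+\tfrac1n[w_j-\hat\theta_j]_+\Big]_+\le[\hat\theta_j]_++\frac{w_j}n,$$

where $[a]_+=\max\{a,0\}$. By induction, $[\theta_j(t)-\theta_j(t-1)]_+\le tw_j/n$, and hence $\sum_j\theta_j(t)\le5t^2/n$.

The estimate at the center is $[2-\sum_j\theta_j(t)]_0^1$. It therefore equals 1, the worst possible value, for all $t\le\sqrt{n/5}$. By Theorem 4.2, Algorithm RPD reaches any fixed accuracy at all nodes in $O(\log^6n)$ rounds.

## VI. Conclusion

We have given a message passing algorithm for LP relaxations of the MWIS problem whose guarantees hold node by node and depend only polylogarithmically on the size and spread of the problem. It converges in the maximum norm for the penalized edge relaxation, and it identifies stable nodes for both edge and clique relaxations. The results are asymptotic, and the constants and the exponent of the logarithm have not been optimized. We have not analyzed the queueing performance of a scheduler built on the algorithm.

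## Appendix: Proof of Theorem 4.1

We first analyze one phase. Call its input $(v,y,\theta)$ *admissible* if

$$0\le v\le2w,\qquad y\in\mathcal P,\qquad\epsilon y\le2w,\qquad\theta\ge0.$$

Lemmas A.1–A.5 assume an admissible input. The choice of parameters ensures that

$$\sum_{C\ni i}a_C\le w_i,\qquad a_C\ge\frac{w_{\min}}m,\qquad n\zeta\le1,\qquad\kappa m\omega\le e^\Lambda,\qquad S\ge\kappa.$$

Also, each $\rho_i(t)$ is nondecreasing in $t$ and lies in $[e^{-\Lambda},1]$.

The first lemma uses only the definition of the radius.

**Lemma A.1:** For every node $i$, the following hold.

1) $\displaystyle\sum_{t=1}^Tu_i(t)(x_i(t)-y_i)\ge\frac{\rho_i(T)-\zeta^2}2+\frac12\sum_{t=1}^T\rho_i(t-1)u_i(t)^2.$
2) If $|u_i(t)|\le1$ for $t_1<t\le t_2$, then $\big|\sum_{t=t_1+1}^{t_2}u_i(t)\big|\le3\Lambda$.

*Proof:* Drop the index $i$ and write $e_t=x(t)-y$. Then $e_0=0$ and $|e_t|\le\rho_t$, with equality whenever $\rho_t>\rho_{t-1}$. We have

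$$2u_te_t=\frac{e_t^2}{\rho_t}-\frac{e_{t-1}^2}{\rho_{t-1}}+e_t^2\Big(\frac1{\rho_{t-1}}-\frac1{\rho_t}\Big)+\rho_{t-1}u_t^2.$$

The third term on the right equals $\frac{\rho_t}{\rho_{t-1}}(\rho_t-\rho_{t-1})\ge\rho_t-\rho_{t-1}$. Summing over $t$ proves Part 1. Similarly,

$$u_t=\frac{e_t}{\rho_t}-\frac{e_{t-1}}{\rho_{t-1}}+e_t\Big(\frac1{\rho_{t-1}}-\frac1{\rho_t}\Big).$$

The last term has absolute value $\rho_t/\rho_{t-1}-1$. If $|u_t|\le1$, then $\rho_t\le2\rho_{t-1}$, so this value is at most $2\ln(\rho_t/\rho_{t-1})$. The sum in Part 2 is therefore at most $2+2\Lambda\le3\Lambda$ in absolute value. ■

The point $x_i(t)$ maximizes

$$(v_i-\ell_i(t))z-\frac\epsilon2z^2-\frac{\kappa w_i}{2\rho_i(t-1)}(z-x_i(t-1))^2$$

over $z\in[0,1]$. Hence

$$\big(v_i-\ell_i(t)-\epsilon x_i(t)-\kappa w_iu_i(t)\big)(z-x_i(t))\le0\quad\text{for all }z\in[0,1]. \tag{6}$$

Taking $z=0$ and $z=x_i(t-1)$ gives, respectively,

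$$x_i(t)>0\ \Rightarrow\ \kappa w_iu_i(t)+\ell_i(t)+\epsilon x_i(t)\le2w_i, \tag{7}$$

$$u_i(t)<0\ \Rightarrow\ \kappa w_i|u_i(t)|\le\ell_i(t)+\epsilon x_i(t). \tag{8}$$

By (7), we always have $u_i(t)\le2/\kappa$. Moreover, $u_i(t)>0$ requires both $\ell_i(t)\le2w_i$ and $\epsilon x_i(t)\le2w_i$. Since $\epsilon x_i(0)\le2w_i$, it follows that $\epsilon x_i(t)\le2w_i$ for all $t$.

Next we show that a node can carry a large load only while it rests at zero.

**Lemma A.2:** For all $i$ and $t$, we have $|u_i(t)|\le1$. Further, $\ell_i(t)\le\kappa w_i/2$ unless $x_i(t-1)=x_i(t)=0$.

*Proof:* Write $\pi_C(t)=a_Ce^{X_C(t)}$. From $t$ to $t+1$, the numerator of $X_C$ changes by $g_C(t)+(g_C(t)-g_C(t-1))$. Each of these two terms is at most $\sum_{j\in C}\rho_j(t)=h_C(t+1)/M$, the first because $y(C)\le1$ and the second because $u_j(t)\le2/\kappa$. As $h_C$ is nondecreasing,

$$X_C(1)\le0,\qquad X_C(t+1)\le[X_C(t)]_++2/M.$$

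Thus $\hat\ell_i(t)=\sum_{C\ni i}a_Ce^{[X_C(t)]_+}$ satisfies

$$\ell_i(t)\le\hat\ell_i(t)\le\ell_i(t)+w_i,\qquad\hat\ell_i(1)\le w_i,\qquad\hat\ell_i(t+1)\le e^{2/M}\hat\ell_i(t). \tag{9}$$

We now use induction on $t$. Assume that $|u_i(s)|\le1$ for all $s<t$. Suppose that $\ell_i(t)>\kappa w_i/2$, and that $x_i(t-1)$ and $x_i(t)$ are not both zero. Since $\ell_i(t)>2w_i$, we have $u_i(t)\le0$, and so $x_i(t-1)>0$.

By (9) and $e^2<8$, we have $t>M+1$ and

$$\ell_i(s)\ge(\kappa/16-1)w_i>2w_i\quad\text{for }t-M\le s\le t-1.$$

At these $M$ steps $u_i(s)\le0$, and so $x_i(s)\ge x_i(t-1)>0$. Then (7) gives $u_i(s)\le3/\kappa-1/16\le-1/20$. These steps sum to at most $-M/20<-3\Lambda$, which contradicts Part 2 of Lemma A.1.

This proves the load bound at time $t$. If $u_i(t)<0$, then (8) gives $\kappa|u_i(t)|\le\kappa/2+2\le\kappa$. Otherwise $0\le u_i(t)\le2/\kappa$. This completes the induction. ■

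Lemmas A.1 and A.2 together bound the residual of each node:

$$|r_i|\le3\kappa\Lambda w_i. \tag{10}$$

We now check that the returned point is feasible.

**Lemma A.3:** We have $y^+\in\mathcal P$ and $\epsilon y^+\le2w$. Further, for all $i$,

$$0\le\bar x_i-y_i^+\le\frac NS\rho_i(T)+\zeta,\qquad|y_i^+-y_i|\le\rho_i(T)+\zeta.$$

*Proof:* Let $q_i=\bar x_i-\frac NS(\rho_i(T)-\zeta^2)$, so that $y^+=(1-\zeta)q$.

We first show that $q_i\ge0$. This is clear if $\rho_i(T)=\zeta^2$ or $\rho_i(T)\le y_i$. Otherwise $\rho_i(T)=x_i(t)-y_i$ for some $t$. Each step raises $x_i$ by at most $2\rho_i(T)/\kappa$. Hence $t\ge\kappa/2$, and $x_i(s)\ge\rho_i(T)/2$ for $t-\kappa/4\le s\le t$. This gives $S\bar x_i\ge\kappa\rho_i(T)/8\ge N\rho_i(T)$, as required.

Next we show that

$$\xi_C(T)\le N\sum_{j\in C}\rho_j(T).$$

This is clear if $g_C(t)\le0$ for all $t$. Otherwise let $t$ be the last time with $g_C(t)>0$. Some $i\in C$ has $x_i(t)>0$, so Lemma A.2 gives $\pi_C(t)\le\kappa W/2$. Thus $X_C(t)\le\ln(\kappa m\omega/2)\le\Lambda-\ln2$, and

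$$\xi_C(T)\le\xi_C(t)=h_C(t)X_C(t)+g_C(t)-g_C(t-1)\le h_C(t)\Big(X_C(t)+\frac1M\Big)\le\Lambda h_C(t).$$

This proves the bound on $\xi_C(T)$, because $\Lambda M=N$.

Since $S\bar x(C)\le N+T+\xi_C(T)$, we obtain $q(C)\le1+n\zeta^2\le1+\zeta$. Hence $y^+\in\mathcal P$. The remaining claims follow from $0\le y^+\le q\le\bar x\le1$, $\epsilon\bar x\le2w$ and $|\bar x_i-y_i|\le\frac TS\rho_i(T)$. ■

Put $R=\sum_iw_i\rho_i(T)$ and $\beta=\zeta\|w\|_1$. The next lemma is the main estimate for a phase. Its essential feature is the negative multiple of $R$ on the right.

**Lemma A.4:** For every $z\in[0,1]^{\mathcal V}$,

$$\sum_{t=1}^TL_v(z,\pi(t))+NU_v(y)-SU_v(y^+)\le\langle r,z-y\rangle-\frac\kappa4R+3S\beta.$$

*Proof:* Let $Q=\sum_t\sum_iw_i\rho_i(t-1)u_i(t)^2$. By concavity of $L_v(\cdot,\pi(t))$, (6) and Part 1 of Lemma A.1,

$$\begin{aligned}\sum_t\big[L_v(z,\pi(t))-L_v(x(t),\pi(t))\big]&\le\sum_t\sum_i\kappa w_iu_i(t)(z_i-x_i(t))\\&\le\langle r,z-y\rangle-\frac\kappa2\big(R-\zeta^2\|w\|_1\big)-\frac\kappa2Q.\end{aligned} \tag{11}$$

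Now fix a clique $C$, drop its index, and let $F(h,\xi)=a_Che^{\xi/h}$. Then

$$\partial F/\partial h=a_Ce^{\xi/h}(1-\xi/h)\le a_C.$$

Write $\Delta(t)=g(t)-g(t-1)$, so that $|\Delta(t)|\le h(t)/M$ by Lemma A.2. Using $1+b\le e^b$ for all $b$, and $e^b\le1+b+b^2$ for $|b|\le1$, we get

$$\begin{aligned}F(h(t),\xi(t))-F(h(t),\xi(t-1))&=h(t)\pi(t)\big(e^{\Delta(t)/h(t)}-e^{-g(t-1)/h(t)}\big)\\&\le\pi(t)g(t)+\pi(t)\Delta(t)^2/h(t).\end{aligned}$$

We sum this over $t$, using $F(h(1),0)=a_Ch(1)$, the bound on $\partial F/\partial h$, and $F\ge0$. The result is

$$-\sum_t\pi(t)g(t)\le a_Ch(T)+\sum_t\pi(t)\frac{\Delta(t)^2}{h(t)}.$$

By the Cauchy–Schwarz inequality, $\Delta(t)^2/h(t)\le\frac1M\sum_{i\in C}\rho_i(t-1)u_i(t)^2$. By Lemma A.2, $\ell_i(t)\le\kappa w_i/2$ whenever $u_i(t)\ne0$. Summing over all cliques therefore gives

$$\sum_t\big[L_v(x(t),\pi(t))-U_v(x(t))\big]=-\sum_t\sum_C\pi_C(t)g_C(t)\le MR+\frac\kappa2Q. \tag{12}$$

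Finally, $0\le y^+\le\bar x$ implies $U_v(\bar x)-U_v(y^+)\le\langle v,\bar x-y^+\rangle$. By concavity of $U_v$, Lemma A.3 and $v\le2w$,

$$\sum_tU_v(x(t))+NU_v(y)-SU_v(y^+)\le2NR+2S\beta. \tag{13}$$

We add (11), (12) and (13). The terms in $Q$ cancel. The claim follows since $\frac\kappa2-M-2N\ge\frac\kappa4$ and $\frac\kappa2\zeta^2\|w\|_1\le S\beta$. ■

We can now prove the contraction. A phase that improves the objective reduces the gap for the old weights. A phase that improves it little leaves a small gap for the corrected weights $v-r/S$. The mixing factor $\lambda$ is chosen so that the nodes need not know which case has occurred.

**Lemma A.5:** $\Gamma(v^+,y^+,\theta^+)\le(1-\lambda/2)\,\Gamma(v,y,\theta)+42\lambda\Lambda\beta$.

*Proof:* Write $\Gamma=\Gamma(v,y,\theta)\ge0$ and $\Pi=U_v(y^+)-U_v(y)$. By definition,

$$\Gamma(v,y^+,\theta)=\Gamma-\Pi. \tag{14}$$

Take $z=y$ in Lemma A.4. Since $L_v(y,\pi(t))\ge U_v(y)$, we obtain $\kappa R\le4S\Pi+12S\beta$. With (10), Lemma A.3 and $\kappa\le S$, this yields

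$$\langle r,y^+-y\rangle\le3\kappa\Lambda(R+\beta)\le12\Lambda S\Pi+39\Lambda S\beta. \tag{15}$$

Let $\bar v=v-r/S$. For any $z\in[0,1]^{\mathcal V}$, we have $L_v(z,\theta)\le U_v(y)+\Gamma$. So, by Lemma A.4,

$$\begin{aligned}S\big[L_{\bar v}(z,\bar\theta)-U_{\bar v}(y^+)\big]&=\sum_tL_v(z,\pi(t))+NL_v(z,\theta)-SU_v(y^+)-\langle r,z-y^+\rangle\\&\le\langle r,y^+-y\rangle+N\Gamma+3S\beta.\end{aligned}$$

Maximizing over $z$, and using (15) and $N\le S/2$, we get

$$\Gamma(\bar v,y^+,\bar\theta)\le12\Lambda\Pi+\Gamma/2+42\Lambda\beta. \tag{16}$$

For fixed $y^+$, the gap is a maximum of affine functions of the weights and multipliers, so it is jointly convex in them. Moreover,

$$(v^+,\theta^+)=(1-\lambda)(v,\theta)+\lambda(\bar v,\bar\theta).$$

We add $1-\lambda$ times (14) to $\lambda$ times (16). The terms in $\Pi$ cancel because $1-\lambda=12\Lambda\lambda$, and the lemma follows. ■

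It remains to combine the phases. The first input $(w,0,0)$ is admissible. By (10), a phase with admissible input changes $v_i$ by at most

$$3\kappa\Lambda\lambda w_i/S\le\kappa w_i/T\le\delta w_i/K.$$

By induction and Lemma A.3, all $K$ inputs are admissible, the final $v$ is a $\delta$-perturbation of $w$, and the final $y$ lies in $\mathcal P$.

The initial gap is at most $\|w\|_1$. Since $\lambda K=\Lambda$, Lemma A.5 bounds the final gap by

$$e^{-\lambda K/2}\|w\|_1+84\Lambda\beta\le85\Lambda e^{-\Lambda/2}nW\le e^{-\Lambda/4}nW\le\eta\,w_{\min},$$

where we used $85\Lambda\le e^{\Lambda/4}$ for $\Lambda\ge40$. The number of rounds was counted in Remark 3.2. This proves Theorem 4.1. ■
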